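# On the Number of Cycle Statistics Needed to Improve Regenerative Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimates of the differential rewards of a policy are studied that are consistent, differentiable functions of the averages of $d$ fixed statistics of a regenerative cycle. The chains have $n$ states besides a reference state, bounded mean passage times to that state, and transition probabilities $O(1/n)$ into the other states, each of which a cycle visits with probability of order $1/n$. It is shown that, for almost every such chain, the leading term of the asymptotic variance of the first-visit estimates can be reduced at only $O(1+d/n)$ states. This order is attained. For nearly uniform chains that move through wide stages, and a small set of target states, the asymptotically exact trade-off is found.

**1. Introduction.** Consider the problem of evaluating a policy of a Markovian Decision Process from independent simulated cycles. Burnetas and Katehakis [2] reduce each cycle to about $3n$ numbers, recorded from the first visit to each state. They average these numbers over cycles, estimate the average and differential rewards, and turn the residuals of the policy evaluation equations into bounds that hold with probability one. The cycles can be produced by parallel simulators that receive no information until the policy changes.

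The first-visit estimates can have a much larger variance than estimates built from all transition counts, of which there are about $n^2$. It is therefore natural to look for a better summary of a cycle, with $O(n)$ or perhaps $n^{3/2}$ components.

In this paper we show that for a wide class of chains there is none. We allow any $d$ square integrable statistics of a cycle, and any differentiable function of their averages that is consistent on an open set of transition matrices, however small. We assume bounded passage times and evenly spread transitions and visits (Assumption 3.1). Then, for almost every matrix in the set, the asymptotic variance can be reduced by an amount of order $n$, which is the order of the variance itself, at only $O(1+d/n)$ states. The same holds for the residuals. Thus an improvement at a fixed fraction of the states requires a summary comparable in size to the transition matrix.

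The results are asymptotic in the number of cycles. As in [2], the statistics are fixed in advance, and the transition probabilities may enter the bounds but not the estimates.

In section 2 we define the class of procedures. In section 3 we prove the lower bound, apply it to the width of the probability one bounds, and show that its order is attained. In section 4 we treat chains that move through stages, where the constants are explicit and the cycles may be long. For nearly uniform chains and small target sets they give the asymptotically exact trade-off. We close by showing that two rounds of feedback to the simulators remove the obstruction.

The proofs rest on one observation. A consistent procedure is unbiased to first order along the entire set of transition matrices that give its statistics the same means, and this set has codimension at most $d$. The noise that a first-visit estimate collects $j$ steps after a visit is detected by a derivative of order $j$ of the likelihood. Unless $d$ is large, this derivative can be taken almost entirely along that set.

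Grünewälder and Obermayer [7] compare first-visit estimates with temporal difference estimates and with the optimal unbiased estimate. The closest work is that of Cheikhi and Russo [4], who compute the ratio of the asymptotic variances of the first two. These results compare particular estimates. Cramér–Rao bounds (e.g. [5]) cover a general class, but they are attained by the estimate based on transition counts and so do not reflect the size of the summary. The semi-regenerative method of Calvin, Glynn and Nakayama [3] uses several return states, at the cost of further statistics. We know of no earlier lower bound in terms of the number of cycle statistics. The use of higher derivatives of the likelihood goes back to Bhattacharyya [1], and the projection argument of section 3 is familiar from the method of moments [8]. The codimension used in section 4 is the geometric rank of [10], and Lemma 4.1 adapts an idea of Klartag [9] on Gaussian measures and complex analytic sets.

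**2. The Model and the Procedures.** Fix a deterministic stationary policy and omit it from the notation. It induces a chain on $S=\{0,1,\dots,n\}$ with irreducible transition matrix $P=(p_{xy})$, rows $p_x$, and known rewards $|r(x)|\le1$. The average reward $g$ and the differential rewards $h$ solve

$$g+h(x)=r(x)+p_xh,\qquad h(0)=0. \tag{2.1}$$

Let $\beta=\min\{t\ge1:X_t=0\}$ and $m(x)=E_x\beta$. A cycle is a path $(X_0,\dots,X_\beta)$ with $X_0=0$. We write $E$ and $\|\cdot\|$ for the expectation and the $L^2$ norm of a function of a cycle. Let $\nu(x)$ be the probability that a cycle visits $x$, and $\mu(x)$ the expected number of visits before time $\beta$. Also let

$$\xi_t=h(X_{t+1})-p_{X_t}h,\qquad s^2(x)=E_x\xi_0^2,\qquad \sigma^2(x)=E_x\sum_{t<\beta}s^2(X_t).$$

Let $\Theta$ be the set of stochastic matrices with a given irreducible pattern of positive entries. Open sets, derivatives and null sets refer to the affine hull of $\Theta$.

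**Definition 2.1** A *procedure of dimension $d$* on an open set $U\subseteq\Theta$ consists of a map $V$ from cycles to $\mathbb R^d$ and a function $\Phi$ on $\mathbb R^d$ such that, for every $P\in U$,

1. $E_P|V|^2<\infty$;
2. with $F(P)=E_PV$, the function $\Phi$ is differentiable at $F(P)$ and $\Phi(F(P))=(g,h)$.

After $k$ cycles the estimate is $(\hat g,\hat h)=\Phi(\overline V_k)$, where $\overline V_k$ is the average of $V$ and $\hat h(0)=0$. Both $V$ and $\Phi$ may depend on $r$ and $U$.

Let $Z_g$ and $Z(x)$ be the components of $D\Phi(F(P))(V-F(P))$. By the delta method, the estimation error multiplied by $\sqrt k$ is asymptotically normal with the covariance of these variables. The corresponding variable for the residual $\eta(x)=\hat g+\hat h(x)-r(x)-p_x\hat h$ is

$$R(x)=Z_g+Z(x)-\sum_yp_{xy}Z(y). \tag{2.2}$$

Thus $\|Z(x)\|^2$ and $\|R(x)\|^2$ are the asymptotic variances. The probability one interval for $g$ in [2] has length $\max\eta-\min\eta$. The intervals for the test quantities have this length multiplied by factors that converge to constants.

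Let $A(x)$ be the time of the first visit to $x$, and $I(x)$ the indicator that $A(x)<\beta$. Let $T(x)$ and $W(x)$ be the time and the reward accumulated from $A(x)$ to the end of the cycle, both zero if $I(x)=0$. The *first-visit procedure* of [2] has dimension $3n+2$ and is given by

$$\hat g=\frac{\overline W(0)}{\overline T(0)},\qquad \hat h(x)=\frac{\overline W(x)-\hat g\,\overline T(x)}{\overline I(x)}.$$

We mark its variables with the subscript $0$. Differentiating and using (2.1), we get for $x\ne0$

$$Z_0(x)=\frac{M(x)}{\nu(x)}-m(x)Z_{g,0},\qquad M(x)=I(x)\sum_{t=A(x)}^{\beta-1}\xi_t, \tag{2.3}$$

where $Z_{g,0}=(W(0)-g\beta)/m(0)$. Note that $\|M(x)\|^2=\nu(x)\sigma^2(x)$.

The map $F$ is analytic. Indeed, it is a sum over cycles of monomials in the transition probabilities. In a small complex neighborhood of $P$ this sum is dominated by $E|V|(1+\delta)^\beta$, which is finite for small $\delta$ because $\beta$ has a geometric tail. Call $P$ *regular* if the rank of $DF$ is constant near $P$. By analyticity, almost every $P\in U$ is regular.

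**Lemma 2.2** *Let $P$ be regular. Let $u$ be analytic near $P$ and constant on the level sets of $F$, with $Du(P)=0$.*

1. *If $D^{|J|}F(P)[\Delta_i,\,i\in J]=0$ for every nonempty $J\subseteq\{1,\dots,j-1\}$, then $D^ju(P)[\Delta_1,\dots,\Delta_j]=0$ for every $\Delta_j$.*
2. *$Du(P')=0$ for every real or complex $P'$ near $P$ such that $F(P')=F(P)$.*

**Proof.** Choose a maximal set of components of $F$ with independent differentials at $P$, and complete it to a local analytic coordinate system. Since the rank is constant, $F$ depends only on the chosen components, and hence so does $u$. Therefore $u=\Psi\circ F$ near $P$, with $\Psi$ analytic and $D\Psi(F(P))=0$. This identity extends to a complex neighborhood, and part 2 follows.

By the chain rule, $D^ju(P)$ is a sum over the partitions of $\{1,\dots,j\}$. The partition with one block contributes zero because $D\Psi=0$. Every other partition has a block that does not contain $j$, and the corresponding derivative of $F$ is zero. □

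We shall differentiate in random directions. For a given set of rows, consider the matrices $\Delta$ that are supported on the positive entries of $P$ in these rows and have zero row sums. Give them the norm $|\Delta|_*^2=\sum|\Delta_{xy}|^2/p_{xy}$. A standard Gaussian element $G$ of this space is the orthogonal projection of a matrix $\tilde G$ with independent centered Gaussian entries of variances $p_{xy}$. Its rows are independent, and

$$\mathbb E\,G_{xy}\overline{G_{xz}}=p_{xy}(1\{y=z\}-p_{xz}). \tag{2.4}$$

Here $\mathbb E$ denotes expectation over the directions, which are real in section 3 and complex in section 4.

We use the following *comparison principle*, which is Jensen's inequality. Adding an independent centered vector to the argument of a convex function does not decrease its expectation. In particular, this applies when a projection of a standard Gaussian vector is replaced by the vector itself.

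**3. The Lower Bound.** In this section we make the following assumption.

**Assumption 3.1** For an integer $H$ and a number $\kappa\ge1$,

1. $m(x)\le H$ for all $x$;
2. $p_{xy}\le\kappa/n$ for all $x$ and all $y\ne0$;
3. $\nu(x)\ge1/(\kappa n)$ for all $x$.

Constants in $O(\cdot)$ depend only on $H,\kappa$, and those in $O_j(\cdot)$ also on $j$. We have $|h|\le2H$ and $|\xi_t|\le4H$. By Markov's inequality, $P_x(\beta>t)\le2\theta^t$ with $\theta=2^{-1/(2H)}$.

For a list $e=(e_1,\dots,e_j)$ of possible transitions out of nonzero states, let $p(e)$ be the product of their probabilities. Let $N(e)$ be the number of $j$-tuples of distinct times at which the cycle makes these transitions. Then $\sum_eN(e)\le\beta^j$.

**Lemma 3.2** *Let $j\ge1$, let $x,y$ be distinct nonzero states, and let $\mathcal R$ be the event that the cycle visits some nonzero state twice. Then*

1. *$E[\beta^jI(x)]=O_j(1/n)$;*
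2. *$E[\beta^jI(x)1_{\mathcal R}]$ and $E[\beta^jI(x)I(y)]$ are $O_j(1/n^2)$;*
3. *$E[\beta^jN(e)]=O_j(p(e)/n)$.*

**Proof.** Fix a length $b$ and mark $q$ of the first $b$ steps. At the $i$th marked step prescribe an event, determined by the path up to the end of that step, whose probability given the path before the step is at most $a_i$. On $\{\beta=b\}$ the unmarked steps other than the last avoid state $0$, and they form at most $q+1$ stretches. Hence the probability that $\beta=b$ and all the prescribed events occur is at most

$$2^{q+1}\theta^{\,b-q-1}\prod_ia_i.$$

Summing over $b$, with any polynomial weight, leaves a constant multiple of $\prod a_i$. Such a weight accounts for $\beta^j$ and for the choice of the times involved.

For part 1 mark the first entrance to $x$, for which $a_i=\kappa/n$. For part 2 mark in addition the entrance to $y$, or a step that enters the nonzero state occupied at a specified earlier time. For part 3 mark the $j$ transitions and the step preceding the earliest of them, which enters a specified nonzero state. □

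By Assumption 3.1, $\sum_{y\ne0}p_{xy}|M(y)|/\nu(y)\le4H\kappa^2\beta^2$. Also $\|Z_{g,0}\|=O(1)$. Therefore (2.2) and (2.3) give $\|R_0(0)\|=O(1)$ and

$$\Big\|Z_0(x)-\frac{M(x)}{\nu(x)}\Big\|=O(1),\qquad\Big\|R_0(x)-\frac{M(x)}{\nu(x)}\Big\|=O(1),\qquad x\ne0. \tag{3.1}$$

In particular, both first-visit variances equal $\sigma^2(x)/\nu(x)+O(\sqrt n)$.

Now take any procedure of dimension $d$ and append the first-visit statistics to $V$. We keep the notation $V,F$ for the enlarged vectors, which have $d'=d+3n+2$ components. Fix a matrix $P$ that is regular for the enlarged $F$ and satisfies Assumption 3.1. Define

$$\mathcal N=\{c\cdot(V-F(P)):\ c\in\mathbb R^{d'},\ c\cdot DF(P)=0\},$$

and let $\Gamma$ be the orthogonal projection onto $\mathcal N$ in $L^2$. Both procedures are consistent, so the chain rule gives

$$Z(x)-Z_0(x)\in\mathcal N,\qquad R(x)-R_0(x)\in\mathcal N. \tag{3.2}$$

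We shall show that most of the variables $M(x)$ are nearly orthogonal to $\mathcal N$.

We use directions $\Delta$ in the rows $x\ne0$. The mixed derivative of the likelihood ratio of a cycle is

$$\Lambda(\Delta_1,\dots,\Delta_j)=\sum_e\frac{N(e)}{p(e)}\prod_{i=1}^j\Delta_i(e_i). \tag{3.3}$$

Let $\omega(\Delta_1,\dots,\Delta_j)=\Delta_1\cdots\Delta_jh$. Since $h(0)=0$ and row $0$ of each direction vanishes, only the blocks indexed by nonzero states enter this product. Operator and Frobenius norms in this section refer to these blocks. For independent Gaussian directions $G=(G_1,\dots,G_j)$ define

$$Y_j(x)=\mathbb E\,[\Lambda(G)\,\omega_x(G)],\qquad x\ne0.$$

Finally, write $M(x)=\sum_{j\ge1}M_j(x)$, where $M_j(x)=\xi_{A(x)+j-1}$ if $A(x)+j-1<\beta$, and $M_j(x)=0$ otherwise.

**Lemma 3.3** *For every $j\ge1$,*

1. *$\|Y_j(x)-M_j(x)\|=O_j(1/n)$ for all $x\ne0$;*
2. *$\sum_{x\ne0}\|\Gamma Y_j(x)\|^2=O_j(d'/n^2)$.*

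**Proof.** From (2.4) and (3.3),

$$Y_j(x)=\sum_{t_1,\dots,t_j}1\{X_{t_1}=x\}\prod_{i<j}\Big(1\{X_{t_i+1}=X_{t_{i+1}}\}-p_{X_{t_i}X_{t_{i+1}}}\Big)\,\xi_{t_j},$$

where the sum is over distinct times in $\{1,\dots,\beta-1\}$. Outside $\mathcal R$, the indicators in the product equal $1\{t_{i+1}=t_i+1\}$, and deleting the terms $p_{X_{t_i}X_{t_{i+1}}}\le\kappa/n$ leaves exactly $M_j(x)$. Thus

$$|Y_j(x)-M_j(x)|=O_j\big(\beta^jI(x)(n^{-1}+1_{\mathcal R})\big),$$

and part 1 follows from Lemma 3.2.

For part 2 let $q_x=\Gamma Y_j(x)$ and $\Sigma=\sum_x\|q_x\|^2$. Define

$$\tau_x(\Delta_1,\dots,\Delta_j)=E[q_x\Lambda(\Delta_1,\dots,\Delta_j)].$$

This is the $j$th derivative at $P$ of the function $P'\mapsto E_{P'}q_x$, which satisfies the hypotheses of Lemma 2.2. Moreover,

$$\Sigma=\sum_xE[q_xY_j(x)]=\mathbb E\langle\tau(G),\omega(G)\rangle. \tag{3.4}$$

We first bound $\tau$. Replace each $G_i$ by $\tilde G_i$, and then apply the Cauchy–Schwarz inequality and Lemma 3.2.3. This gives

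$$\begin{aligned}\mathbb E|\tau(G)|^2&\le\sum_x\sum_e\frac{(E[q_xN(e)])^2}{p(e)}\\&\le\sum_x\sum_e\frac{E[\beta^jN(e)]}{p(e)}\,E[q_x^2\beta^{-j}N(e)]=O_j(\Sigma/n).\end{aligned} \tag{3.5}$$

Next we split the directions recursively. Given $G_1',\dots,G_{i-1}'$, consider the subspace of all $\Delta$ such that

$$D^{|J|+1}F(P)[(G'_l)_{l\in J},\Delta]=0\quad\text{for all }J\subseteq\{1,\dots,i-1\}.$$

Its codimension is at most $2^{i-1}d'$. Let $G_i'$ be the projection of $G_i$ onto it, and let $G_i''=G_i-G_i'$. By Lemma 2.2.1, $\tau(G_1',\dots,G_{j-1}',G_j)=0$. Hence

$$\tau(G)=\sum_{i<j}\tau^{(i)},\qquad\tau^{(i)}=\tau(G_1',\dots,G_{i-1}',G_i'',G_{i+1},\dots,G_j).$$

Applying the comparison principle conditionally, in the arguments $i,i-1,\dots,1$ in this order, we get $\mathbb E|\tau^{(i)}|^2\le\mathbb E|\tau(G)|^2$.

Given $G_i''$ and all $G_l$ with $l\ne i$, the matrix $G_i'$ has mean zero. Therefore (3.4) becomes

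$$\Sigma=\sum_{i<j}\mathbb E\langle\tau^{(i)},\omega^{(i)}\rangle,\qquad\omega^{(i)}=G_1\cdots G_{i-1}G_i''G_{i+1}\cdots G_jh. \tag{3.6}$$

For $i<j$, the vector $G_{i+1}\cdots G_jh$ is independent of the preceding factors. Its coordinates are centered and uncorrelated, and by (2.4) their variances are at most $4H^2$. The squared Frobenius norm of $G_i''$ is at most $(\kappa/n)|G_i''|_*^2$, and the conditional mean of $|G_i''|_*^2$ is at most $2^{i-1}d'$. Finally, $\mathbb E\|G_l\|_{\rm op}^2=O(1)$, by comparison with an $n\times n$ matrix of independent Gaussian entries of variance $\kappa/n$. It follows that

$$\mathbb E|\omega^{(i)}|^2\le4H^2\,\frac{\kappa\,2^{i-1}d'}{n}\ \mathbb E\|G_1\cdots G_{i-1}\|_{\rm op}^2=O_j(d'/n). \tag{3.7}$$

Relations (3.5)–(3.7) give $\Sigma=O_j(\sqrt{\Sigma d'}/n)$, which proves part 2. □

The main result follows from these estimates.

**Theorem 3.4** *For every $H,\kappa$ and $\epsilon>0$ there is a constant $C$ with the following property. For any $n$, any procedure of dimension $d$ on $U$, and almost every $P\in U$ that satisfies Assumption 3.1, the inequalities*

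$$\|Z(x)\|^2\ge\|Z_0(x)\|^2-\epsilon n,\qquad\|R(x)\|^2\ge\|R_0(x)\|^2-\epsilon n \tag{3.8}$$

*hold for all but at most $C(1+d/n)$ states $x$.*

**Proof.** We may assume that $n$ is large, by increasing $C$. From (3.2),

$$\|Z(x)\|^2\ge\|Z_0(x)-\Gamma Z_0(x)\|^2=\|Z_0(x)\|^2-\|\Gamma Z_0(x)\|^2,$$

and the same holds for $R$. The $M_j(x)$ are orthogonal, and $\|M_j(x)\|^2=O(\theta^j/n)$. Hence, by (3.1) and Lemma 3.3.1, for every $j_0$ and $x\neq 0$ both $\|\Gamma Z_0(x)\|$ and $\|\Gamma R_0(x)\|$ are at most

$$\kappa n\sum_{j\le j_0}\|\Gamma Y_j(x)\|+O(\theta^{j_0/2}\sqrt n)+O_{j_0}(1).$$

Choose $j_0$ so that the second term is at most $\sqrt{\epsilon n}/3$. The third satisfies the same bound for large $n$. By Lemma 3.3.2, the squares of the first term sum over $x$ to $O_{j_0}(d')$. So the first term exceeds $\sqrt{\epsilon n}/3$ for at most $O_{j_0}(d'/(\epsilon n))$ states. At every other nonzero state,

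$$\|\Gamma Z_0(x)\|^2\le\epsilon n,\qquad\|\Gamma R_0(x)\|^2\le\epsilon n, \tag{3.9}$$

and (3.8) follows. □

We next consider the probability one bounds. Let $\rho$ be the mean of the limit law of $\sqrt k(\max\eta-\min\eta)$, and $\rho_0$ its value for the first-visit procedure. Let $a$ and $b$ be the minimum and the maximum of $\sigma^2(x)/\nu(x)$ over $x\ne0$.

**Corollary 3.5** *For every $H,\kappa$ and $\epsilon>0$ there is $c>0$ such that, if $n\ge1/c$ and $d\le cn^2$, then*

$$\rho\ge(1-\epsilon)\sqrt{a/b}\ \rho_0$$

*for almost every $P\in U$ that satisfies Assumption 3.1 and has $\sigma^2(x)\ge1/\kappa$ for all $x\neq0$.*

**Proof.** Here $a$ and $b$ are of order $n$. Let $R^*=R_0-\Gamma R_0$. By (3.2), $R=R^*+\Gamma R$, and every component of $R^*$ is orthogonal to every component of $\Gamma R$. So the limit of $\sqrt k\,\eta$ is the sum of a Gaussian vector $\gamma$ with the covariance of $R^*$ and an independent centered vector. The comparison principle gives $\rho\ge2\,\mathbb E\max_x\gamma(x)$.

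Apply (3.9) with a small $\epsilon'$ in place of $\epsilon$. If $c$ is small, it holds for at least $n/2$ states. By Lemma 3.2.2, the covariance of $M(x)/\nu(x)$ and $M(y)/\nu(y)$ is $O(1)$ for $x\ne y$. Hence, by (3.1), any two of these states satisfy

$$\|R^*(x)-R^*(y)\|\ge\sqrt{2a}-2\sqrt{\epsilon'n}-O(1)\ge(1-\epsilon/2)\sqrt{2a}.$$

The Sudakov–Fernique comparison with independent normal variables now gives $\rho\ge(1-\epsilon/2-o(1))\,2\sqrt{2a\log n}$. On the other hand, (3.1) and the usual bound for a Gaussian maximum give $\rho_0\le(1+o(1))\,2\sqrt{2b\log n}$. □

The number of exceptional states in Theorem 3.4 has the right order, as we now show.

**Proposition 3.6** *For every set $B$ of nonzero states there is a procedure on $\Theta$ of dimension at most $3n+2+(n+1)|B|$ such that, under Assumption 3.1, both $\|Z(x)\|^2$ and $\|R(x)\|^2$ equal $s^2(x)/\mu(x)+O(\sqrt n)$ for all $x\in B$.*

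**Proof.** Append to the first-visit statistics the counts of the transitions out of $B$, and let $\hat p_x$ be the resulting empirical rows. For $x\in B$ replace $\hat h(x)$ by $r(x)-\hat g+\hat p_x\hat h$, computed from the first-visit estimates. Then

$$Z(x)=Z_1(x)-Z_{g,0}+\sum_yp_{xy}Z_0(y),\qquad Z_1(x)=\frac1{\mu(x)}\sum_{t<\beta}1\{X_t=x\}\,\xi_t.$$

We have $\|Z_1(x)\|^2=s^2(x)/\mu(x)$. The remaining terms have norm $O(1)$, as in (3.1). Since also $\sum_{y\ne0}p_{xy}|Z_1(y)|=O(\beta)$, we obtain $\|R(x)-Z_1(x)\|=O(1)$. □

For example, let $H\ge2$, $p_{x0}=1/H$, and $p_{xy}=(1-1/H)/n$ for $y\ne0$. Let $r(0)=0$, and let $r$ equal $1$ and $-1$ on two halves of the other states. Assumption 3.1 holds near this matrix with constants $2H$ and $3$. Here $\sigma^2(x)=H-1=Hs^2(x)$. As $n\to\infty$, the first-visit variance is asymptotic to $n$, while Proposition 3.6 gives $n/H$ on $B$. Also $a=b$. Thus, for almost every matrix sufficiently near this one, $o(n^2)$ statistics cannot reduce $\rho$ by any fixed percentage, although $n^2+O(n)$ statistics reduce the variances by the factor $H$.

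**4. Chains with Stages.** The constant obtained in Theorem 3.4 grows at least exponentially with $H$, and we do not know its best value. For chains with stages a different argument gives explicit constants.

Suppose that the nonzero states are divided into stages, which every cycle visits once each, in a fixed order. Assumption 3.1 is not needed. Let $B$ be a nonempty subset of one stage. Denote that stage and those after it by $S_1,\dots,S_L$, and the state occupied in $S_i$ by $X^i$. Let $P_i$ be the transition matrix from $S_i$ to $S_{i+1}$, let $p$ be the largest entry of $P_1,\dots,P_{L-1}$, and let $s_i^2=\max_{x\in S_i}s^2(x)$.

Passage times are now deterministic, and we estimate $v(x)=h(x)+g\,m(x)$, the expected reward until the end of the cycle. A *procedure for $B$* is defined as in Definition 2.1, with $(v(x))_{x\in B}$ in place of $(g,h)$. In this section $Z(x)$ refers to its estimate of $v(x)$. The first-visit estimate $\overline W(x)/\overline I(x)$ has $\nu(x)\|Z(x)\|^2=\sigma^2(x)$.

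Two lemmas on complex Gaussian vectors are needed.

**Lemma 4.1** *Let $\mathcal Y\subseteq\mathbb C^N$ be an irreducible algebraic set of codimension at most $\delta$ that contains $0$. Let $b$ be a Hermitian form with eigenvalues in $[0,\lambda]$, and let $\psi$ be a convex function of at most quadratic growth. If $\psi\ge b$ on $\mathcal Y$, then for a standard complex Gaussian vector $G$,*

$$\mathbb E\psi(G)\ge\mathbb Eb(G)-\delta\lambda.$$

**Proof.** Let $\psi_t(z)=\mathbb E\psi(z+\sqrt t\,G)$, so that $\psi_t\ge\psi$. For $t>0$ this function is smooth and convex. Its Levi form $(\partial_i\bar\partial_l\psi_t)$ is therefore nonnegative, and the trace of this form equals $\partial_t\psi_t$.

Choose a polynomial $\pi$ that vanishes at the singular points of $\mathcal Y$ but not on all of $\mathcal Y$. Then $\mathcal Y^\circ=\mathcal Y\setminus\{\pi=0\}$ is a complex manifold, dense in $\mathcal Y$. On it the function $\chi(z)=|z|^2-\log|\pi(z)|^2$ has compact sublevel sets, and its Levi form is the identity.

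Fix $c<\operatorname{tr}b-\delta\lambda$, and take $\epsilon>0$ with $c+\epsilon N<\operatorname{tr}b-\delta\lambda$. The function

$$\varphi(z,t)=\psi_t(z)-b(z)+\epsilon\chi(z)-ct$$

is at least $\epsilon\chi(z)-|c|$ on $\mathcal Y^\circ\times[0,1]$, so it attains its minimum there. Suppose that this happens at some $t>0$. Then the Levi form of $\varphi$ is nonnegative on the tangent space of $\mathcal Y^\circ$. Taking the trace over that space gives

$$\partial_t\psi_t\ge\operatorname{tr}b-\delta\lambda-\epsilon N>c.$$

Hence $\partial_t\varphi>0$, which is impossible at such a minimum.

So the minimum is attained at $t=0$, and $\varphi(z,1)\ge\epsilon\inf\chi$ for all $z\in\mathcal Y^\circ$. Letting $\epsilon\to0$ and then $z\to0$, we get $\psi_1(0)\ge c$. Since $\mathbb Eb(G)=\operatorname{tr}b$, the lemma follows. □

Let $G_i$ be independent standard complex Gaussian directions in the rows $S_i$. A subscript $B$ denotes restriction to the rows in $B$. Define

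$$K(z)=\inf_{t=1,2,\dots}\big(e(t+1)\big)^{1/t}e^{tz/2}.$$

Then $K(z)<9$ for $z\le1$, and $K(z)\to1$ as $z\to0$.

**Lemma 4.2** *For $0\le i<L$, $\ \mathbb E\|(G_1\cdots G_i)_B\|_{\rm op}^2\le K(L|B|p)$.*

**Proof.** By the comparison principle it suffices to treat $\Xi=(\tilde G_1\cdots\tilde G_i)_B$. For a unit row vector $\alpha$, the variable $|\alpha\tilde G_l|^2$ is a sum of independent exponential variables with means $a_y=\sum_x|\alpha_x|^2p_{xy}$. These means are at most $p$ and sum to one.

Since $\sum_ya_y^q\le p^{q-1}$, the generating function $\prod_y(1-a_yz)^{-1}$ is dominated coefficientwise by $(1-pz)^{-1/p}$. Therefore

$$\mathbb E|\alpha\tilde G_l|^{2q}\le\prod_{0\le t<q}(1+tp)\le e^{q^2p/2}.$$

By iteration, $\mathbb E|\alpha\Xi|^{2q}\le e^{Lq^2p/2}$ for every unit $\alpha\in\mathbb C^B$. The average of $|\alpha\Xi|^{2q}$ over the unit sphere is at least $\|\Xi\|_{\rm op}^{2q}/\binom{q+|B|-1}{q}$. For $q=t|B|$ the binomial coefficient is at most $(e(t+1))^{|B|}$. Taking $q$th roots and using Jensen's inequality completes the proof. □

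**Theorem 4.3** *For a chain with stages, any procedure for $B$ of dimension $d$ on $U$, and almost every $P\in U$,*

$$\sum_{x\in B}\nu(x)\|Z(x)\|^2\ \ge\ (1-p)^L\sum_{x\in B}\sigma^2(x)\ -\ K(L|B|p)\,d\,p\sum_{j=2}^{L-1}s_j^2. \tag{4.1}$$

**Proof.** Let $P$ be regular and fix $1\le j<L$. Form $P'$ by adding $\operatorname{diag}(\nu^{-1/2})\Delta_1$ to $P_1$, and $\Delta_i$ to $P_i$ for $2\le i\le j$, where the $\Delta_i$ are complex directions. The expectation under $P'$ of any function of a cycle is a polynomial that is affine in each $\Delta_i$.

Let $\tau$ and $\omega$ be the parts of total degree $j$ of the vectors $(\sqrt{\nu(x)}\,E_{P'}Z(x))_{x\in B}$ and $(\sqrt{\nu(x)}\,v_{P'}(x))_{x\in B}$, with $\nu$ and $Z$ held fixed. Then $\omega=(\Delta_1\cdots\Delta_jv)_B$.

*Step 1. Second moments.* Let

$$Z^j(x)=E[Z(x)\mid X^1,\dots,X^{j+1}]-E[Z(x)\mid X^1,\dots,X^j].$$

Since $\Delta_j$ has zero row sums,

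$$\tau_x=\sqrt{\nu(x)}\sum_{x_1,\dots,x_{j+1}}\sqrt{\nu(x_1)}\ \prod_{i\le j}\Delta_i(x_i,x_{i+1})\ Z^j(x)(x_1,\dots,x_{j+1}).$$

Replacing each $G_i$ by $\tilde G_i$, we obtain

$$\mathbb E|\tau(G)|^2\le\sum_{x\in B}\nu(x)\|Z^j(x)\|^2. \tag{4.2}$$

The vector $\zeta_i=G_i\cdots G_jv$ has centered, uncorrelated coordinates. By (2.4), $\mathbb E|\zeta_j(x)|^2=s^2(x)$, and for $i<j$,

$$\mathbb E|\zeta_i(x)|^2=\sum_yp_{xy}(1-p_{xy})\,\mathbb E|\zeta_{i+1}(y)|^2.$$

Consequently

$$\mathbb E|\zeta_i(x)|^2\le s_j^2,\qquad\mathbb E|\omega(G)|^2\ge(1-p)^L\sum_{x\in B}E[s^2(X^j)\mid X^1=x]. \tag{4.3}$$

*Step 2. A large set on which $\tau$ and $\omega$ agree.* The functions $u_x(P')=\sqrt{\nu(x)}\,(E_{P'}Z(x)-v_{P'}(x))$ satisfy the hypotheses of Lemma 2.2. For $j=1$ this gives $\tau=\omega$.

Let $j\ge2$, and let $Q(\Delta_1,\dots,\Delta_{j-1})$ be the derivative of $u$ with respect to $\Delta_j$. Its part of degree $j-1$ is $Q^*=\tau-\omega$, regarded as a linear map in $\Delta_j$. We claim that the cone $\{Q^*=0\}$ has codimension at most $d$.

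Otherwise some linear subspace of dimension $d+1$ meets this cone only at $0$. On that subspace $|Q^*|\ge c|\Delta|^{j-1}$ for some $c>0$, so the zeros of $Q$ in it form a bounded set. On the other hand, the $d$ equations $F(P')=F(P)$, with $\Delta_j=0$, define in the subspace an algebraic set that has an irreducible component of positive dimension through $0$. By Lemma 2.2.2, $Q$ vanishes on this component near $0$, and hence on all of it. Such a component is unbounded, and the claim follows.

Let $\mathcal Y$ be an irreducible component of $\{Q^*=0\}$ of largest dimension. It is invariant under multiplication of any single argument by a nonzero scalar, because these operations form a connected group. Being closed, it is also invariant under multiplication of an argument by zero. Hence its projection $\mathcal Y_i$ on the first $i$ arguments is closed and irreducible, and every fiber of $\mathcal Y_i\to\mathcal Y_{i-1}$ contains $0$.

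Put $d_i=\operatorname{codim}\mathcal Y_i-\operatorname{codim}\mathcal Y_{i-1}$. By the theorem on the dimension of fibers, every component of every such fiber has codimension at most $d_i$. Also $d_i\ge0$ and $\sum_{i<j}d_i\le d$.

*Step 3. Averaging over one stage at a time.* For $0\le i<j$ define functions of $\Delta_1,\dots,\Delta_i$ by

$$\begin{aligned}a_i&=\mathbb E|\tau(\Delta_1,\dots,\Delta_i,G_{i+1},\dots,G_j)|^2,\\ b_i&=\mathbb E|\omega(\Delta_1,\dots,\Delta_i,G_{i+1},\dots,G_j)|^2,\\ c_i&=p\,s_j^2\sum_{l=i+1}^{j-1}d_l\ \mathbb E\|(\Delta_1\cdots\Delta_iG_{i+1}\cdots G_{l-1})_B\|_{\rm op}^2.\end{aligned}$$

We show by backward induction that $a_i+c_i\ge b_i$ on $\mathcal Y_i$. For $i=j-1$ there is equality, by Step 2.

Assume the inequality for some $i\ge1$ and fix a point of $\mathcal Y_{i-1}$. As a function of $\Delta_i$, the sum $a_i+c_i$ is convex with at most quadratic growth, and $b_i$ is a nonnegative Hermitian form. By (4.3),

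$$b_i\le p\,s_j^2\,\|(\Delta_1\cdots\Delta_{i-1})_B\|_{\rm op}^2\,|\Delta_i|_*^2.$$

Lemma 4.1, applied to a component of the fiber through $0$, gives exactly $a_{i-1}+c_{i-1}\ge b_{i-1}$.

The case $i=0$ and Lemma 4.2 yield

$$\mathbb E|\tau(G)|^2\ge\mathbb E|\omega(G)|^2-K(L|B|p)\,d\,p\,s_j^2.$$

For $j=1$ the last term may be omitted. Now use (4.2) and (4.3), and sum over $j$. Since $\sum_j\|Z^j(x)\|^2\le\|Z(x)\|^2$, we obtain (4.1). □

The constant in (4.1) cannot be improved. Let there be $L\ge3$ stages of $w$ states each, with rewards $1$ and $-1$ on two halves of every stage. Let $B$ lie in the first stage, and let $P^\circ$ be the matrix under which each stage is entered uniformly. For a procedure for $B$ defined near $P^\circ$, take the essential lower limit, as $P\to P^\circ$, of

$$\frac1{|B|}\sum_{x\in B}\nu(x)\|Z(x)\|^2.$$

Let $\mathcal V(d)$ be the infimum of this quantity over all procedures of dimension at most $d$. The first-visit estimates give the value $L-1$.

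**Corollary 4.4** *If $|B|\to\infty$, $\ L|B|/w\to0$ and $d/(|B|w)\to\alpha\in(0,1]$, then*

$$\mathcal V(d)=1+(1-\alpha)(L-2)+o(L).$$

*Here $L$ may be fixed or may grow.*

**Proof.** At $P^\circ$ we have $p=\nu(x)=1/w$, $\ s_j^2=1$ for $j<L$, and $\sigma^2(x)=L-1$ on $B$. The lower bound follows from (4.1) by continuity.

For the upper bound, record $I(x)$ and $W(x)$ for $x\in B\cup S_2$. For $x$ in a subset $B'$ of $B$, record also the $w$ indicators of the transitions out of $x$. This uses $2|B|+2w+w|B'|$ statistics, so we can have $|B'|/|B|\to\alpha$. For $x\in B'$ use the estimate

$$r(x)+\sum_y\hat p_{xy}\,\overline W(y)/\overline I(y).$$

At $P^\circ$ its asymptotic variance is $w+L-2$, where $w$ comes from $\hat p_x$ and $L-2$ from the estimates on $S_2$. On the rest of $B$ use the first-visit estimate, whose variance is $w(L-1)$. These variances are continuous in $P$, and the result follows. □

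**Remark 4.5** The lower bounds depend on the absence of feedback from the collecting processor to the simulators. With two further synchronizations, $O(n)$ statistics per cycle are enough. The construction combines the error equations of [2] with a correction step in the manner of Halton [6].

Fix $P$, and let $\mathcal A$ be the linear map that takes a reward vector to the solution of (2.1). First use $k^{2/3}$ cycles to obtain first-visit estimates $(\tilde g,\tilde h)$. Their error is $\mathcal A\eta=O_P(k^{-1/3})$, where $\eta$ is their residual.

Next send $\tilde h$ to the simulators. Over $k$ cycles, record for each $x$ the number of visits and the sum of $\tilde h$ at the states that follow them. With $\hat P$ the empirical transition matrix of these cycles, this determines

$$\hat\eta=\tilde g+\tilde h-r-\hat P\tilde h=\eta-(\hat P-P)h+o_P(k^{-1/2}).$$

Finally, send $\hat\eta$ and use it as the reward vector in $k^{2/3}$ further cycles. The first-visit estimates are linear in the rewards, so they equal $\mathcal A\hat\eta+O_P(k^{-2/3})$. Subtracting them from $(\tilde g,\tilde h)$ leaves the residual $(\hat P-P)h+o_P(k^{-1/2})$. Its asymptotic variance at $x$ is $s^2(x)/\mu(x)$. In the example following Proposition 3.6, Theorem 3.4 shows that a procedure without feedback needs a number of statistics of order $n^2$ to do as well.
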